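# A Short Proof of Performance Guarantees for Distributed Reachability Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a graph is split among several sites, one would like to answer path queries without moving the graph. Fan, Wang and Wu (2012) give guarantees for *reachability*, *bounded reachability* and *regular reachability* queries in this setting. We derive all three from one elementary lemma on distances. Let $V_f$ be the set of nodes entered by edges between sites, and let $F_m$ be the largest fragment. For every fragmentation, (1) no site is visited twice; (2) reachability and bounded reachability take $O(|V_f||F_m|)$ time and $O(|V_f|^2)$ traffic; and (3) a query with regular expression $R$ takes $O(|R|^2|V_f|^2)$ traffic and $O(|R||F_m|+|R|^2|V_f|^2)$ time, which saves a factor $|R|$ in the first term. The last time bound *counts a disjunction of two bit vectors as one step*, as the original analysis implicitly does. We show that this convention is unlikely to be removable: a deterministic one-round algorithm that met the original bounds on a word RAM, without precomputed indexes, would refute the $k$-Cycle Hypothesis.

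## 1. INTRODUCTION

A path in a distributed graph may move between sites many times. Following it by messages can take many rounds, while gathering the graph at one site ships all the data. Fan, Wang and Wu [6] avoid both costs by *partial evaluation*: each site summarizes its fragment once, and a coordinator combines the summaries. Their Theorems 1–3 bound the visits, traffic and response time for three classes of queries.

Their proofs use three kinds of partial answers (Boolean equations, arithmetic equations and vectors of formulas), each with its own dependency graph. Regular queries also need a special automaton and a recursive matching procedure. This paper shows that one observation replaces this machinery: *between consecutive boundary nodes, a path uses the edges of a single fragment*.

**Example 1:** Site $S_1$ owns nodes $s,u,v$, and site $S_2$ owns $x,y,t$. The edges are

$$s\to u,\quad u\to v,\quad v\to u,\quad v\to x,\quad x\to y,\quad y\to u,\quad y\to t.$$

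The edges between sites enter $x$ and $u$. For a query from $s$ to $t$, the boundary nodes are therefore $s,u,x,t$. Site $S_1$ reports the local distances $1$ from $s$ to $u$, $3$ from $s$ to $x$, and $2$ from $u$ to $x$. Site $S_2$ reports distance $2$ from $x$ to each of $u$ and $t$. From these five numbers the coordinator finds $\mathsf{dist}(s,t)=5$. □

**Contributions.** We prove the three theorems of [6] under the cost conventions of that paper, which Section 2.2 makes explicit.

(1) Reachability (Section 3) follows from the observation above, stated as Lemma 1, and a count of table entries. The count removes the assumption, used in the analysis of [6], that $|V_f|$ is smaller than $|F_m|$.

(2) Bounded reachability (Section 4) uses the same tables and the same lemma. Its only graph routine is breadth-first search (BFS).

(3) Regular reachability (Section 5) is plain reachability in a product graph, which is itself a fragmented graph. It thus needs no distributed correctness argument or assembling procedure of its own. With unit-cost disjunction, the term $|R|^2|F_m|$ of [6] drops to $|R||F_m|$. The proof also covers cycles inside a fragment, on which the procedure printed in [6] can fail to terminate.

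(4) We do *not* obtain the third time bound when long disjunctions are charged word by word. Section 6 shows that, under the $k$-Cycle Hypothesis, no deterministic one-round algorithm without precomputed indexes meets the bounds of [6] in that model. Sections 3–5 do not depend on Section 6.

**Related Work.** The tools used below are classical. The contribution lies in arranging them so that one lemma yields all the guarantees.

*Distributed query evaluation.* Besides [6], the closest work is that of Suciu [12]. There each site evaluates a regular path query from all its input nodes, for all possible states of the query, and the results are combined centrally. Traffic is bounded in terms of the cross edges and the answer size; as [6] notes, running time is not analyzed. Lemma 1 is the principle behind both methods, stated for distances and without automata or equations. Later work reduces data transfer [10] and treats sets of sources and targets [8].

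*Graph algorithms.* Replacing a region by the distances between its boundary nodes is a standard device (*e.g.,* [7]). The chains of Section 4 play the role of Dial's buckets [5]. The product of a graph and an automaton is used for path queries by Mendelzon and Wood [9]; see also [4]. Computing reachability through strongly connected components goes back to Purdom [11].

*Lower bounds.* Section 6 uses color-coding [1] and a hypothesis from [2]. Like an argument in [3], it simulates a parallel reachability algorithm to obtain a fast sequential one.

## 2. DISTRIBUTED GRAPHS AND QUERIES

This section recalls the setting of [6] and specifies how costs are counted.

### 2.1 Distributed Graphs

**Graphs.** A graph $G=(V,E,L)$ is directed, and each node $v$ has a label $L(v)$. Its size is the number of nodes plus the number of edges. A *path* $(v_0,\dots,v_n)$ may repeat nodes. Its length is $n$, and its *label* is $L(v_1)\cdots L(v_{n-1})$, which omits both ends. We write $\mathsf{dist}(u,v)$ for the least length of a path from $u$ to $v$, or $\infty$ if there is none.

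**Fragments.** A *fragmentation* is given by any partition $V_1,\dots,V_r$ of $V$, where site $S_i$ *owns* $V_i$. The site stores the *fragment* $F_i$, which consists of $V_i$, all edges whose tail is in $V_i$, and the heads of these edges. A largest fragment is denoted by $F_m$.

A *cross edge* joins nodes with different owners, and $V_f$ is the set of heads of cross edges. The *in-nodes* $F_i.I$ of $F_i$ are the nodes of $V_f\cap V_i$. Its *virtual nodes* $F_i.O$ are its nodes outside $V_i$. The *fragment graph* $G_f$ records these sets and the cross edges. In asymptotic bounds, $|V_f|$ is read as $1$ if $V_f$ is empty.

### 2.2 Queries and Partial Evaluation

Each query concerns two nodes $s$ and $t$.

(1) The *reachability query* $\mathsf{q_r}(s,t)$ asks whether $\mathsf{dist}(s,t)<\infty$.

(2) The *bounded reachability query* $\mathsf{q_{br}}(s,t,l)$ asks whether $\mathsf{dist}(s,t)\le l$.

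(3) The *regular reachability query* $\mathsf{q_{rr}}(s,t,R)$ asks whether some path from $s$ to $t$ *satisfies* $R$, *i.e.,* has its label in the language of $R$. The expression $R$ is built from labels and $\epsilon$ by concatenation, union and star.

**Partial evaluation.** A *one-round algorithm* has three steps. A coordinator posts the query, the sites compute replies in parallel, and the coordinator assembles the answer. The coordinator holds $G_f$, with $V_f$ numbered and the lists $F_i.I$ and $F_i.O$ ordered as at the sites. Tables indexed by these lists therefore need no headers.

We let the coordinator look up the owners of $s$ and $t$. If it cannot, it posts the query to all $r$ sites, and the owners identify themselves in their replies. This broadcast is neglected in [6, Section 3] and absorbed in [6, Section 5] by taking $r\le|V_f|$. Either convention gives the same bounds here.

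**Costs.** *Time* is that of the slowest site plus that of the coordinator, on random access machines with graphs stored as adjacency lists. *Traffic* is the total amount of data sent. An identifier, label or distance counts as one unit. The replies in Theorems 1 and 3 are counted bit by bit.

*Unit-cost disjunction* means that the bitwise OR of two vectors of $O(|R||V_f|)$ bits takes one step. This is the accounting of [6, Section 5.2]. Its traffic analysis represents a formula by one bit per variable. Its time analysis charges $O(|R|^2)$ per edge for up to $O(|R|^2)$ disjunctions of such formulas. We use this convention only in Theorem 3(a).

## 3. DISTRIBUTED REACHABILITY

We begin with plain reachability, since the other two classes reuse its proof.

**Theorem 1:** *For every fragmentation, $\mathsf{q_r}(s,t)$ can be answered (a) in $O(|V_f||F_m|)$ time, (b) with at most one visit to each site, and (c) with $O(|V_f|^2)$ traffic.* □

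Call a node set $B$ a *boundary* if it contains $s$, $t$ and the head of every cross edge. Let $B_i$ be the set of nodes of $B$ that occur in $F_i$. The *row* of a node $u\in B\cap V_i$ lists, for each $v\in B_i$, the distance from $u$ to $v$ within $F_i$. Since each node has one owner,

$$\text{there are } |B| \text{ rows, each with at most } \min(|B|,|F_m|) \text{ entries.}\tag{1}$$

The *skeleton* is the weighted graph on $B$ that has an edge $(u,v)$ of weight $d$ whenever $u\ne v$ and the row of $u$ has the finite entry $d$ at $v$.

The algorithm takes $B=V_f\cup\{s,t\}$ and posts the query to the sites that own a node of $B$.

**Partial evaluation.** Each such site computes its rows, using one BFS per row. For each entry it sends one bit, which tells whether the entry is finite.

**Assembling.** These bits specify the edges of the skeleton. The coordinator runs a BFS from $s$ in the skeleton, and answers true iff it finds $t$.

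**Correctness.** The following lemma serves all three classes of queries.

**Lemma 1:** *For every fragmented graph and every boundary $B$, the weighted distance from $s$ to $t$ in the skeleton equals $\mathsf{dist}(s,t)$.* □

**Proof:** A skeleton edge of weight $d$ stands for a path of length $d$ in the graph. So the skeleton distance is at least $\mathsf{dist}(s,t)$.

Conversely, suppose that $\mathsf{dist}(s,t)$ is finite, and cut a shortest path from $s$ to $t$ at each of its nodes in $B$. Consider a piece from $u\in V_i$ to $v$. Its interior nodes are outside $B$, so only its last edge can be a cross edge. Hence all its edges have their tails in $V_i$, and the piece lies in $F_i$. The skeleton thus has an edge $(u,v)$ whose weight is at most the length of the piece. Summing over the pieces gives the reverse inequality. □

**Complexity.** We use (1) with $|B|\le|V_f|+2$.

*Visits.* A site receives at most one message and sends at most one reply.

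*Network traffic.* At most $|B|$ copies of the query are posted, and the replies hold at most $|B|^2$ bits.

*Computational cost.* A site runs at most $|B|$ searches, each in $O(|F_m|)$ time. The coordinator receives at most $|B||F_m|$ entries, so it builds and searches the skeleton in $O(|B||F_m|)$ time.

This proves Theorem 1.

## 4. DISTRIBUTED BOUNDED REACHABILITY QUERIES

Lemma 1 already preserves distances. It remains to compute a distance in the skeleton without the overhead of a priority queue.

**Theorem 2:** *For every fragmentation, $\mathsf{q_{br}}(s,t,l)$ can be answered within the bounds of Theorem 1, where a distance counts as one unit of traffic.* □

**Partial evaluation.** The sites compute the same rows as before and send the entries themselves.

**Assembling.** For each $u\in B$ with an outgoing skeleton edge, let $h$ be the largest weight of such an edge. The coordinator creates a chain $u=u_1\to u_2\to\dots\to u_h$, in which $u_2,\dots,u_h$ are new nodes. It replaces each skeleton edge $(u,v)$ of weight $d$ by the unweighted edge $(u_d,v)$. It then runs a BFS from $s$, and answers true iff $t$ is at distance at most $l$.

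**Example 2:** In Example 1, the row of $s$ becomes the chain $s\to s_2\to s_3$ together with the edges $s\to u$ and $s_3\to x$. □

**Correctness and complexity.** The chain of $u$ can be entered only at $u$. Following it to $u_d$ and then leaving for $v$ takes exactly $d$ edges. Distances between nodes of $B$ are therefore those of the skeleton, and Lemma 1 applies.

A finite distance within a fragment is less than $|F_m|$. By (1), the new graph thus has size $O(|B||F_m|)$, and it is built and searched within that time. The visits, the local work and the number of entries sent are unchanged. This proves Theorem 2.

## 5. DISTRIBUTED REGULAR REACHABILITY QUERIES

A regular query is answered by applying Section 3 to a larger graph.

**Theorem 3:** *For every fragmentation, $\mathsf{q_{rr}}(s,t,R)$ can be answered (a) in $O(|R||F_m|+|R|^2|V_f|^2)$ time with unit-cost disjunction, (b) with at most one visit to each site, and (c) with $O(|R|^2|V_f|^2)$ traffic.* □

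This implies [6, Theorem 3], whose time bound under the same convention is $O(|R|^2|F_m|+|R|^2|V_f|^2)$. The proof uses two textbook facts.

- From $R$ one can build, in $O(|R|)$ time, an equivalent nondeterministic automaton with $\epsilon$-transitions. It has $O(|R|)$ states and transitions, one initial state and one final state ([14]; see also [4, Proposition 2.3]).
- The strongly connected components of a graph can be listed in linear time so that each comes after all the other components that it reaches [13].

### 5.1 Product Graph

Take the automaton of $R$, with final state $q_t$. Add a new state $q_s$ with a single transition, which leads to the initial state and matches every label. Let $Q$ be the resulting set of states. The *product* $P$ has node set $V\times Q$ and two kinds of edges:

(i) $(v,p)\to(v,q)$, for each node $v$ and each $\epsilon$-transition from $p$ to $q$;

(ii) $(v,p)\to(v',q)$, for each edge $(v,v')$ and each transition from $p$ to $q$ that matches $L(v)$.

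**Lemma 2:** *Some path of positive length from $s$ to $t$ satisfies $R$ iff $(s,q_s)$ reaches $(t,q_t)$ in $P$.* □

**Proof:** Consider a path in $P$ from $(s,q_s)$ to $(t,q_t)$. Its edges of kind (ii) trace a path $(s=v_0,\dots,v_n=t)$ in $G$, and its states form a run from $q_s$ to $q_t$ on $L(v_0)\cdots L(v_{n-1})$. Conversely, any such path and run combine into a path in $P$. The first move from $q_s$ consumes one arbitrary label and enters the initial state. So such a run exists iff $n\ge1$ and $L(v_1)\cdots L(v_{n-1})$ is in the language of $R$. □

A path of length zero answers the query iff $s=t$ and $R$ accepts $\epsilon$. The coordinator tests this first, in $O(|R|)$ time.

### 5.2 Distributed Query Evaluation

Let $S_i$ own $V_i\times Q$. This makes $P$ a fragmented graph. Its fragment $P_i$ has size $O(|R||F_i|)$, and $S_i$ builds it within that time from $F_i$ and the posted automaton. Only the labels of nodes in $V_i$ are needed.

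Each cross edge of $P$ comes from a cross edge of $G$. Hence

$$B'=B\times Q,\qquad\text{where } B=V_f\cup\{s,t\},$$

is a boundary for the query from $(s,q_s)$ to $(t,q_t)$, and $|B'|=O(|R||V_f|)$. We run the algorithm of Section 3 on $P$ and $B'$, which is correct by Lemmas 1 and 2. The only change is that a site computes all its rows of bits together.

**Local evaluation.** Index bit vectors by $B_i\times Q$. Site $S_i$ lists the strongly connected components of $P_i$ in the order given above. For each component $C$ in turn, it computes

$$\mathsf{row}(C)=\bigvee_{z\in C\cap B'}e_z\ \ \vee\ \bigvee_{C\to C'}\mathsf{row}(C').$$

Here $e_z$ is the unit vector of $z$, and the second disjunction ranges over the edges from $C$ to other components $C'$. An empty disjunction is the zero vector.

A node of $C$ reaches exactly the nodes of $C$ and the nodes reached from these components $C'$. By induction along the list, $\mathsf{row}(C)$ marks exactly the nodes of $B'$ reachable from $C$ in $P_i$. For each node of $B'$ that it owns, the site sends the vector of that node's component.

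**Example 3:** Label every node of Example 1 with $a$, and let $R=(aaa)^*$. For brevity, use the automaton with states $0,1,2$ that counts labels modulo $3$. Site $S_1$ reports that $(s,q_s)$ reaches $(x,1)$, and $S_2$ reports that $(x,1)$ reaches $(t,0)$. The answer is true, as witnessed by the path $(s,u,v,u,v,x,y,t)$.

Procedure cmpRvec of [6, Fig. 7] marks a node only after its recursive calls return. On this input it alternates between $u$ and $v$ forever. □

**Complexity.** The visits are as in Section 3.

*Network traffic.* Posting the automaton costs $O(|R||B|)$. The replies consist of $|B'|$ rows of at most $|B'|$ bits each.

*Computational cost.* Building $P_i$ and listing its components takes $O(|R||F_i|)$ time. The recurrence uses at most one disjunction per node and per edge of $P_i$. Writing the zero vector, the unit vectors and the reply takes $O(|B'|^2)$ time, and so does the assembling. The total is $O(|R||F_m|+|B'|^2)$.

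This proves Theorem 3.

**Remark.** On a RAM with $w$-bit words, the same algorithm takes time

$$O\big(|R||F_m|\,\lceil |R||V_f|/w\rceil+|R|^2|V_f|^2\big).$$

When $|V_f|=O(w)$, it therefore meets the bound of [6] even without unit-cost disjunction.

## 6. THE COST OF DISJUNCTION

One may ask whether the bound of [6] holds for all $V_f$ on a RAM with words of logarithmic length. The *$k$-Cycle Hypothesis* [2] asserts that finding a cycle of length $k$ in a directed graph with $N$ edges needs $N^{2-f(k)-o(1)}$ time, where $f(k)\to0$ as $k\to\infty$. We take it, as usual, to cover randomized algorithms. For large $k$ it contradicts the conclusion of the next theorem.

**Theorem 4:** *Suppose that a deterministic one-round algorithm answers regular reachability queries in $O(|R|^2|F_m|+|R|^2|V_f|^2)$ word-RAM time with $O(|R|^2|V_f|^2)$ traffic. Suppose also that each reply is computed from the query, $G_f$ and the site's own fragment, and that no precomputed index is used. Then for every fixed $k\ge3$, directed $k$-cycles in graphs with $N$ edges can be detected in $O(N^{7/4})$ time with bounded error.* □

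**Proof:** Let $D$ be a directed graph of size $O(N)$, given with $O(N)$ pairs of nodes. We first show how to decide in $O(N^{7/4})$ time whether $x$ reaches $y$ for some given pair $(x,y)$.

*Construction.* Put $c=\lceil N^{1/4}\rceil$. Split the pairs into batches of $c^2$, repeating a pair to fill the last batch. Write a batch as $(x_{ij},y_{ij})$ for $1\le i,j\le c$.

For $1\le i\le c$, site $S_i$ owns a copy $D_i$ of $D$. A further site $S_0$, which is the coordinator, owns $s$, $t$ and new nodes $x'_{ij},y'_{ij}$. The cross edges lead from $x'_{ij}$ to the copy of $x_{ij}$ in $D_i$, and from the copy of $y_{ij}$ in $D_i$ to $y'_{ij}$. All nodes have label $a$.

For each $j$, form the graph $G_j$ by adding the edges $s\to x'_{ij}$ and $y'_{ij}\to t$ for all $i$. A path from $s$ to $t$ in $G_j$ must enter some $D_i$ at $x_{ij}$. It must leave at $y_{ij}$, since the nodes $y'_{ij'}$ with $j'\ne j$ have no outgoing edges. Thus $\mathsf{q_{rr}}(s,t,a^*)$ holds in $G_j$ iff $x_{ij}$ reaches $y_{ij}$ in $D$ for some $i$.

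*Simulation.* Here $|F_m|=O(N)$ and $|V_f|^2\le4c^4=O(N)$. So each reply and each assembling step takes $O(N)$ time, and the replies for one $G_j$ have total size $O(N)$.

The graphs $G_1,\dots,G_c$ differ only in edges internal to $S_0$. The replies of $S_1,\dots,S_c$ are therefore the same for all $j$, and we compute them once, in $O(cN)$ time. For each $j$ we then simulate $S_0$ and the assembling in $O(N)$ time. A batch costs $O(cN)$, so all $O(N/c^2)$ batches cost $O(N^2/c)=O(N^{7/4})$.

*Cycles.* Given a directed graph with $N$ edges and no isolated nodes, color its nodes independently and uniformly with residues modulo $k$, as in [1]. Keep the edges along which the color increases by one. Split each node $v$ of color $0$ into $v_{\rm out}$, which keeps the outgoing edges, and $v_{\rm in}$, which keeps the incoming ones.

Any path from $v_{\rm out}$ to $v_{\rm in}$ comes from a $k$-cycle. A fixed $k$-cycle yields such a path with probability at least $k^{-k}$. It therefore suffices to test the pairs $(v_{\rm out},v_{\rm in})$ as above for $O(k^k)$ independent colorings. □

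## 7. CONCLUSION

Under the cost conventions of [6], its three guarantees follow from cutting a path at boundary nodes and counting the entries of the resulting tables. Distance bounds add a chain for each row, and regular expressions add a product and one pass over its components. The argument holds for every fragmentation, including those with cyclic fragments or with $|V_f|>|F_m|$.

The time bound for regular queries relies on unit-cost disjunction. For the algorithms covered by Theorem 4, dropping that convention would refute the $k$-Cycle Hypothesis. We leave open the best word-RAM time achievable in one round with $O(|R|^2|V_f|^2)$ traffic.
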